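# A Short Proof of the Excess Risk Bounds for Transfer MNI in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer MNI fits a minimum-$\ell_2$-norm interpolator (MNI) to source data and then moves to the nearest interpolator of the target data. Kim, Kim and Park bounded its bias, variance inflation and excess risk under model and covariate shift. We give a short proof of their theorem, including the two-sided variance estimate of Bartlett, Long, Lugosi and Tsigler on which it rests. The only probabilistic input is the Hanson–Wright inequality with a net argument. The main step is that deleting the leading $k$ features changes the pseudoinverse of the design by a matrix of rank at most $k$ with columns in the null space, so the bias bound also controls the variance. The proof repairs an invalid step in the original argument and shows that one bias bound is false at certain exponentially small failure probabilities. It also gives a variance inflation bound that does not involve the smallest source eigenvalue.

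## 1 Introduction

An overparameterized linear model can fit noisy responses exactly and still predict well. This is called *benign overfitting* [2]. Kim, Kim and Park [4] studied how it interacts with pre-training on a related task. Their main result, Theorem 2 of [4], bounds the risk of a two-step interpolator in terms of the effective ranks of the two covariances.

Their proof has two substantial ingredients. For the bias it quotes a dimension-free concentration theorem for sample covariances, of the type proved in [5]. For the variance it reproduces the argument of [2]. That argument removes one feature at a time by the Sherman–Morrison formula, controls the spectra of the reduced Gram matrices, projects onto their random eigenspaces, sums dependent lower bounds, and optimizes a cutoff. This suggests a question:

> *Can the bias bounds and both variance bounds be derived from one elementary inequality?*

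**Related work.** The two-sided variance estimate for a single MNI is due to Bartlett et al. [2]. Tsigler and Bartlett [10] obtained upper bounds, including a sharper bias bound, by splitting the features into a head and a tail. Their variance lower bound keeps the leave-one-out argument. McRae et al. [7] gave deterministic upper bounds from such a split. Lecué and Shang [6] developed it geometrically and proved a lower bound on the expected risk for Gaussian designs. Aerni et al. [1] derived two-sided fixed-design bounds for kernel regression by estimating the head and tail parts of the variance separately.

The split and the concentration conditions used below come from this line of work. Our Lemma 3(a) is essentially the bound on random sections of ellipsoids proved for Gaussian matrices by Hinrichs et al. [3]. What we have not seen elsewhere is the use of that bound, through identity (6), for both directions of the variance estimate.

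For transfer learning, Shabanzadeh et al. [9] recently found a deterministic equivalent for the ridge version of the two-step method. Their result requires positive penalties and has polynomial failure probability, so it does not contain the theorem considered here.

**Summary of contributions.**

- We prove Theorem 2 of [4] from one concentration lemma and one deterministic lemma. The proof uses no leave-one-out argument, matrix inversion formula or dimension-free covariance concentration theorem, and it assumes no result on benign overfitting.
- The proof covers non-diagonal covariances with non-Gaussian entries. The argument of [2] needs independent coordinates in the eigenbasis, which the assumptions of [4] do not guarantee.
- We establish the transfer bias bound at every fixed confidence level once the target sample is large, and more generally outside an explicit range of levels. A counterexample shows that some such exclusion is necessary.
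- We bound the variance inflation without the reciprocal of the smallest source eigenvalue, a refinement left open in [4].

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $M^\dagger$ for the pseudoinverse. For a vector or matrix $W$ with $p$ rows, put
$$\|W\|_\Sigma:=\|\Sigma^{1/2}W\|_F .$$
For a symmetric matrix or scalar $M$, the relation $M\approx a$ means $\frac12 aI\preceq M\preceq\frac32 aI$. The constants in $\lesssim$ and $\asymp$ depend only on the parameters $\nu,b_0,b_q$ introduced below.

## 2 Preliminaries

**Task setup.** Index the target by $0$ and the source by $q$. For $j\in\{0,q\}$ we observe
$$y_j=X_j\beta_j+\epsilon_j,\qquad X_j\in\mathbb R^{n_j\times p}.$$
The MNI for task $j$ is $X_j^\dagger y_j$. The matrix $H_j:=X_j^\dagger X_j$ is the orthogonal projection onto the row space of $X_j$.

**Distribution shift.** Model shift is measured by $\delta:=\beta_q-\beta_0$, and covariate shift by the constant $C_\Sigma$ below. The assumptions are those of [4].

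**Assumption 1.** The designs and noise vectors are mutually independent, and for $j\in\{0,q\}$:

- $X_j=Z_j\Sigma_j^{1/2}$, where $\Sigma_j$ is deterministic and symmetric with eigenvalues $\lambda_1^{(j)}\ge\dots\ge\lambda_p^{(j)}>0$.
- The entries $z$ of $Z_j$ are i.i.d. with mean zero and variance one. They are $\nu$-sub-Gaussian, meaning $\mathbb Ee^{sz}\le e^{\nu^2s^2/2}$ for all $s\in\mathbb R$.
- $\|\Sigma_0\Sigma_q^{-1}\|\le C_\Sigma$.
- The entries of $\epsilon_j$ are i.i.d. with mean zero and variance $\sigma_j^2$.

**Effective ranks.** The spectra enter through the following quantities from [2].

**Definition 1.** If $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and $0\le k<p$, let
$$r_k(\Sigma):=\frac{\sum_{i>k}\lambda_i}{\lambda_{k+1}},\qquad R_k(\Sigma):=\frac{(\sum_{i>k}\lambda_i)^2}{\sum_{i>k}\lambda_i^2}.$$

**Assumption 2.** For $j\in\{0,q\}$, the index $k_j^*:=\min\{k\ge0:r_k(\Sigma_j)\ge b_jn_j\}$ exists and satisfies $k_j^*\le n_j/c_j$.

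As in [2] and in the proofs of [4], $b_j$ and $c_j$ are sufficiently large constants depending on $\nu$. Here any $b_j,c_j\ge K$ will do, where $K=K(\nu)\ge1$ is fixed in Appendix A.1.

## 3 Transfer Task and Excess Risk

The **Transfer MNI (TM)** of [4] is the target interpolator closest to the source MNI:
$$\hat\beta_{\rm TM}:=X_0^\dagger y_0+(I-H_0)X_q^\dagger y_q. \tag{1}$$
Formula (1) also serves as the definition when a design is rank deficient. The excess risk of an estimate $\hat\beta$ is $\mathcal R(\hat\beta):=\mathbb E\big[\|\hat\beta-\beta_0\|_{\Sigma_0}^2\mid X_0,X_q\big]$. We first restate the bias–variance decomposition of [4] in terms of norms.

**Lemma 1.** *Let $w:=(I-H_q)\beta_0$. The target-only MNI has excess risk $\mathcal B_{\rm M}+\mathcal V_{\rm M}$, and TM has excess risk $\mathcal R_{\rm TM}=\mathcal B_{\rm TM}+\mathcal V_\uparrow+\mathcal V_{\rm M}$, where*
$$
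\begin{aligned}
\mathcal B_{\rm M}&=\|(I-H_0)\beta_0\|_{\Sigma_0}^2, &\qquad \mathcal V_{\rm M}&=\sigma_0^2\|X_0^\dagger\|_{\Sigma_0}^2,\\
\mathcal B_{\rm TM}&=\|(I-H_0)(H_q\delta-w)\|_{\Sigma_0}^2, & \mathcal V_\uparrow&=\sigma_q^2\|(I-H_0)X_q^\dagger\|_{\Sigma_0}^2 .
\end{aligned}
$$

The term $\mathcal V_\uparrow$ is called the *variance inflation*.

**Remark 1 (Isotropic covariates).** The other theorem of [4], their Theorem 1, is a direct computation, which we recall for completeness. Let both designs be standard Gaussian with $p>n_j+1$. Rotation invariance gives $\mathbb EH_j=(n_j/p)I$. Also $\|X_j^\dagger\|_F^2=\sum_i d_i^{-2}$, where $d_i^2\sim\chi^2_{p-n_j+1}$ is the squared distance from row $i$ to the span of the other rows. Put $\theta=1-n_0/p$. Since $H_q\delta\perp w$ and the designs are independent, Lemma 1 gives
$$
\begin{aligned}
\mathbb E\mathcal B_{\rm M}&=\theta\|\beta_0\|^2, &\qquad \mathbb E\mathcal V_{\rm M}&=\frac{\sigma_0^2n_0}{p-n_0-1},\\
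\mathbb E\mathcal B_{\rm TM}&=\theta\Big(\frac{p-n_q}{p}\|\beta_0\|^2+\frac{n_q}{p}\|\delta\|^2\Big), & \mathbb E\mathcal V_\uparrow&=\frac{\theta\sigma_q^2n_q}{p-n_q-1}.
\end{aligned}
$$

### 3.1 Bounds under Benign Covariates

For $j\in\{0,q\}$ define
$$\psi_j(t):=\sqrt{\frac{r_0(\Sigma_j)+t}{n_j}}+\frac{r_0(\Sigma_j)+t}{n_j},\qquad \Upsilon_j:=\frac{k_j^*}{n_j}+\frac{n_j}{R_{k_j^*}(\Sigma_j)}.$$

**Theorem 1** (Theorem 2 of [4], with the range in (ii) made explicit). *Under Assumptions 1 and 2, the following hold for $t\ge\log2$.*

*(i) With probability at least $1-2e^{-t}$,*
$$\mathcal B_{\rm M}\lesssim\psi_0(t)\|\Sigma_0\|\|\beta_0\|^2 .$$

*(ii) If $t\le n_0/K$ or $t>n_q/K$, then with probability at least $1-4e^{-t}$,*
$$\mathcal B_{\rm TM}\lesssim\psi_0(t)\|\Sigma_0\|\|\delta\|^2+\psi_q(t)C_\Sigma\|\Sigma_q\|\|\beta_0\|^2 .$$
*For all other $t$, the same bound holds with probability at least $1-2e^{-t}-2e^{-n_0/K}$.*

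*(iii) With probability at least $1-2e^{-n_q/c_q}-2e^{-t}$,*
$$\mathcal V_\uparrow\lesssim\sigma_q^2\,\Upsilon_q\,\psi_0(t)\,\|\Sigma_0\|/\lambda_p^{(q)} .$$

*(iv) With probability at least $1-2e^{-n_0/c_0}$,*
$$\mathcal R_{\rm TM}\ge\mathcal V_{\rm M}\asymp\sigma_0^2\Upsilon_0 .$$

Parts (i), (iii) and (iv) are as in [4], with the probability prefactors $7$ and $10$ reduced to $2$.

Part (ii) is printed in [4] with probability $1-4e^{-t}$ and no restriction on $t$. There $\lesssim$ refers to sufficiently large sample sizes. For fixed $t$, our condition holds as soon as $n_0\ge Kt$, so Theorem 1 gives the whole statement in that sense. We do not prove the version of (ii) that is uniform in all $t$, because it is false.

### 3.2 Failure at Extreme Confidence Levels

**Proposition 1.** *Fix any $b_0,b_q,c_0,c_q\ge1$ and any $n_0\ge1$. There are a number $t\in[\log 4,(b_0+8)n_0]$ and a sequence of models with $n_q\to\infty$ that satisfy Assumptions 1 and 2 with*
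$$\nu=C_\Sigma=\|\Sigma_q\|=\|\beta_0\|=1,\qquad \delta=0,$$
*such that $\psi_q(t)\to0$ while $\mathbb P(\mathcal B_{\rm TM}\ge1/16)\ge8e^{-t}$.*

Thus, when the source sample may be arbitrarily large, the range $t\le n_0/K$ is optimal up to a constant factor.

**Remark 2 (The step that needs repair).** The proof in [4] uses the inequality
$$\|(I-H_q)(I-H_0)\Sigma_0(I-H_0)(I-H_q)\|\le\|(I-H_q)\Sigma_0(I-H_q)\|.$$
It can fail, because a Euclidean projection need not contract the $\Sigma_0$-norm. Take $\Sigma_0=\operatorname{diag}(1,\varepsilon)$, and let $I-H_q$ and $I-H_0$ project onto the spans of $e_2$ and $e_1+e_2$. The left side is $(1+\varepsilon)/4$ and the right side is $\varepsilon$. Lemma 3(b) replaces this step, using the independence of the two designs.

### 3.3 Variance Inflation without the Smallest Eigenvalue

The same proof gives further bounds. Let $T_j:=\sum_{i>k_j^*}\lambda_i^{(j)}$.

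**Corollary 1.** *Under Assumptions 1 and 2, with probability at least $1-4e^{-n_0/K}-2e^{-n_q/K}$,*
$$\mathcal B_{\rm TM}\lesssim\frac{T_0}{n_0}\|\delta\|^2+C_\Sigma\frac{T_q}{n_q}\|\beta_0\|^2,\qquad \mathcal V_\uparrow\lesssim\sigma_q^2C_\Sigma\Upsilon_q .$$

Suppose both tasks are benign, meaning $r_0(\Sigma_j)/n_j\to0$ and $\Upsilon_j\to0$. If $\|\Sigma_j\|$, $\|\beta_j\|$, $\sigma_j$ and $C_\Sigma$ stay bounded, then Corollary 1 and Theorem 1(iv) show that $\mathcal R_{\rm TM}\to0$ in probability.

Theorem 1(iii) does not suffice for this conclusion. We always have $\Upsilon_q\ge n_q/p$ and $\psi_0(t)\|\Sigma_0\|\ge p\lambda_p^{(0)}/n_0$. When $\Sigma_q=\Sigma_0$, the right side of (iii) is therefore at least $\sigma_q^2n_q/n_0$.

## 4 Conclusion and Future Work

The risk bounds for Transfer MNI rest on inequality (4) below, which compares the population norm of a vector with its empirical norm. On the null space of the design, it bounds the bias. On the row space, it shows that fine-tuning enlarges an independent error by at most a constant factor. Together with a low-rank identity and one trace estimate, it determines the variance up to constants.

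**Heavier tails.** The distribution of the design enters only through Lemma 2. Proving that lemma under weaker moment assumptions would extend the bounds, with the corresponding failure probabilities.

## References

[1] M. Aerni, M. Milanta, K. Donhauser and F. Yang. Strong inductive biases provably prevent harmless interpolation. *ICLR*, 2023. arXiv:2301.07605.

[2] P. L. Bartlett, P. M. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117(48):30063–30070, 2020.

[3] A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. *Trans. Amer. Math. Soc.*, 374, 2021. arXiv:1901.06639.

[4] Y. Kim, I. Kim and S. Park. Transfer learning for benign overfitting in high-dimensional linear regression. *NeurIPS*, 2025. arXiv:2510.15337.

[5] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23(1):110–133, 2017.

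[6] G. Lecué and Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.

[7] A. D. McRae, S. Karnik, M. A. Davenport and V. Muthukumar. Harmless interpolation in regression and classification with structured features. *AISTATS*, 2022. arXiv:2111.05198.

[8] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[9] Y. Shabanzadeh, D. Wu and M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.

[10] A. Tsigler and P. L. Bartlett. Benign overfitting in ridge regression. *JMLR*, 24(123):1–76, 2023.

[11] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012. arXiv:1011.3027.

## A Preliminary Lemmas

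This appendix concerns a single task, so we drop the task index. Put $k=k^*$ and $T=\sum_{i>k}\lambda_i$. We have $r_k\ge bn$, and if $k\ge1$ then minimality gives $r_{k-1}<bn$. Hence
$$\lambda_{k+1}\le\frac{T}{bn},\qquad\text{and}\qquad\lambda_k\ge\frac{T}{bn}\ \text{ if }k\ge1. \tag{2}$$

Let $V\in\mathbb R^{p\times k}$ hold the top $k$ orthonormal eigenvectors of $\Sigma$, and let $P=VV^\top$. Split the design into its head $X_{\le}:=XP$ and its tail $X_{>}:=X(I-P)$. Then
$$X=X_\le+X_>,\qquad X_\le X_>^\top=0 .$$
If $k=0$, then $P=0$ and all statements about the head are trivial.

### A.1 Concentration Inequalities

We quote two standard facts.

**Hanson–Wright inequality** [8, Theorem 1.1]. Let $g$ have independent, mean-zero, unit-variance, $\nu$-sub-Gaussian coordinates. There is an absolute constant $a>0$ such that, for every fixed $B\ne0$ and $s>0$,
$$\mathbb P\big(|g^\top Bg-\operatorname{tr}B|>s\big)\le2\exp\Big(-a\min\Big\{\frac{s^2}{\nu^4\|B\|_F^2},\frac{s}{\nu^2\|B\|}\Big\}\Big).$$
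If $B\succeq0$, then $\|B\|_F^2\le\|B\|\operatorname{tr}B$. So we can fix $K=K(\nu)\ge1$ such that, for all nonzero $B\succeq0$,
$$\mathbb P\Big(|g^\top Bg-\operatorname{tr}B|>\tfrac14\operatorname{tr}B\Big)\le2\exp\Big(-\frac{6\operatorname{tr}B}{K\|B\|}\Big). \tag{3}$$

**Nets** [11, Lemmas 5.2 and 5.4]. There is a set of at most $9^d$ unit vectors $u\in\mathbb R^d$ such that $\|M\|\le2\max_u|u^\top Mu|$ for every symmetric $d\times d$ matrix $M$.

**Lemma 2.** *Under Assumptions 1 and 2, fix a matrix $W$ with $p$ rows. With probability at least $1-2e^{-n/K}$,*
$$
\begin{aligned}
&\text{(E1)}\quad V^\top Z^\top ZV\approx n, &\qquad&\text{(E2)}\quad X_>X_>^\top\approx T,\\
&\text{(E3)}\quad \|XW\|_F^2\approx n\|W\|_\Sigma^2, &&\text{(E4)}\quad \|X_>^\top\|_\Sigma^2\approx n\textstyle\sum_{i>k}\lambda_i^2 .
\end{aligned}
$$

*Proof.* For a unit vector $u$, each of $ZVu$ and $Z^\top u$ has independent, mean-zero, unit-variance, $\nu$-sub-Gaussian coordinates.

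For (E1), apply (3) over a net with $g=ZVu$ and $B=I_n$. The failure probability is at most $2\cdot9^ke^{-6n/K}$.

For (E2), do the same with $g=Z^\top u$ and $B=\Sigma(I-P)$. Here $\operatorname{tr}B/\|B\|=r_k\ge Kn$, so the failure probability is at most $2\cdot9^ne^{-6n}$.

For (E3), which is trivial if $W=0$, stack the rows of $Z$ into $g$ and take $B=I_n\otimes\Sigma^{1/2}WW^\top\Sigma^{1/2}$. Here $\operatorname{tr}B/\|B\|\ge n$, so the failure probability is at most $2e^{-6n/K}$. Relation (E4) is (E3) with $(I-P)\Sigma^{1/2}$ in place of $W$.

Since $k\le n/K$, the total failure probability is at most $8e^{-3n/K}$. A probability is at most its cube root, so it is also at most $2e^{-n/K}$. ∎

### A.2 Matrix Properties

**Lemma 3.** *If (E1)–(E4) hold, then*

*(a) $\|(I-H)v\|_\Sigma^2\le7(T/n)\|v\|^2$ for every $v\in\mathbb R^p$;*

*(b) $\|(I-H)W\|_\Sigma\le7\|W\|_\Sigma$;*

*(c) $\|X^\dagger\|_\Sigma^2\asymp k/n+n/R_k$.*

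*Proof.* Since $X_\le v=ZV(V^\top\Sigma^{1/2}v)$, relations (E1) and (E2) give
$$n\|Pv\|_\Sigma^2\le2\|X_\le v\|^2=2\|Xv-X_>v\|^2\le4\|Xv\|^2+6T\|v\|^2 .$$
By (2), $n\|(I-P)v\|_\Sigma^2\le T\|v\|^2$. Adding the two bounds,
$$\boxed{\,n\|v\|_\Sigma^2\le4\|Xv\|^2+7T\|v\|^2\quad\text{for all }v\in\mathbb R^p.\,} \tag{4}$$

**Null space.** Applying (4) to $(I-H)v\in\ker X$ proves (a).

**Row space.** Since $XX^\top\succeq X_>X_>^\top\succeq\frac T2I$, we have $\|Hv\|^2\le2\|Xv\|^2/T$. Applying (4) to $Hv$ gives $n\|Hv\|_\Sigma^2\le18\|Xv\|^2$. Sum over the columns of $W$ and use (E3) to get $\|HW\|_\Sigma^2\le27\|W\|_\Sigma^2$. The triangle inequality proves (b).

**Comparison with the tail.** By (E2) and (E4), the matrix $X_>^\dagger=X_>^\top(X_>X_>^\top)^{-1}$ satisfies
$$\|X_>^\dagger\|^2\le\frac2T,\qquad \frac29\cdot\frac n{R_k}\le\|X_>^\dagger\|_\Sigma^2\le6\cdot\frac n{R_k}. \tag{5}$$
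Moreover $XX_>^\dagger=I_n$, so $HX_>^\dagger=X^\dagger$. Therefore
$$D:=X_>^\dagger-X^\dagger=(I-H)X_>^\dagger . \tag{6}$$
Because $(I-H)X_>^\top=-(I-H)X_\le^\top$, the rank of $D$ is at most $k$. Hence $\|D\|_F^2\le k\|X_>^\dagger\|^2\le2k/T$. The columns of $D$ lie in $\ker X$, so (a) gives
$$\Big|\|X^\dagger\|_\Sigma-\|X_>^\dagger\|_\Sigma\Big|\le\|D\|_\Sigma\le\sqrt{14k/n}. \tag{7}$$
By (5) and (7),
$$\|X^\dagger\|_\Sigma^2\lesssim\frac kn+\frac n{R_k},\qquad \frac n{R_k}\lesssim\|X^\dagger\|_\Sigma^2+\frac kn .$$
To finish (c), it remains to show that $k/n\lesssim\|X^\dagger\|_\Sigma^2$.

**Trace estimate.** Let $k\ge1$ and $A:=X_\le X_\le^\top\succeq\lambda_kZV(ZV)^\top$. By (E1) and (2), $A$ has $k$ eigenvalues that are at least $T/(2b)$. By (E2), $XX^\top\preceq A+\frac32TI$. Thus
$$\frac{k}{1+3b}\le\operatorname{tr}\!\big(A(A+\tfrac32TI)^{-1}\big)\le\operatorname{tr}\!\big(A(XX^\top)^{-1}\big)=\operatorname{tr}(X_\le X^\dagger).$$
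Since $X_\le=ZP\Sigma^{1/2}$, Cauchy–Schwarz and (E1) give
$$\operatorname{tr}(X_\le X^\dagger)\le\|ZP\|_F\|X^\dagger\|_\Sigma\le\sqrt{3nk/2}\,\|X^\dagger\|_\Sigma .$$
Hence $k/n\le\frac32(1+3b)^2\|X^\dagger\|_\Sigma^2$. ∎

## B Proofs

### B.1 Proof of Lemma 1

Substituting $y_j=X_j\beta_j+\epsilon_j$ gives
$$
\begin{aligned}
X_0^\dagger y_0-\beta_0&=-(I-H_0)\beta_0+X_0^\dagger\epsilon_0,\\
\hat\beta_{\rm TM}-\beta_0&=(I-H_0)(H_q\delta-w)+(I-H_0)X_q^\dagger\epsilon_q+X_0^\dagger\epsilon_0 .
\end{aligned}
$$
Take squared $\Sigma_0$-norms and average over the noise. The cross terms vanish, and $\mathbb E\|M\epsilon_j\|_{\Sigma_0}^2=\sigma_j^2\|M\|_{\Sigma_0}^2$ for fixed $M$. ∎

### B.2 Proof of Theorem 1

Let $G_q$ be the event of Lemma 2 for the source with $W=0$. Let $G_0$ be the event for the target with $W=w$. This choice is allowed by conditioning on $X_q$, since $w$ depends only on $X_q$. For $j\in\{0,q\}$,
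$$\mathbb P(G_j^c)\le2e^{-n_j/K}\le2e^{-n_j/c_j}.$$
The definition of $\psi_j$ gives
$$T_j/n_j\le\psi_j(t)\|\Sigma_j\|,\qquad\text{and}\qquad K\psi_j(t)\ge1\ \text{ if }t>n_j/K. \tag{8}$$
It follows that, with probability at least $1-2e^{-t}$,
$$\|(I-H_0)v\|_{\Sigma_0}^2\le7K\psi_0(t)\|\Sigma_0\|\|v\|^2\quad\text{for all }v. \tag{9}$$
Indeed, if $t\le n_0/K$, then (9) holds on $G_0$ by Lemma 3(a). If $t>n_0/K$, it holds for every design, because its left side is at most $\|\Sigma_0\|\|v\|^2$.

**Target-only bias.** Taking $v=\beta_0$ in (9) proves (i).

**Variance inflation.** On $G_q$, Lemma 3(c) gives
$$\|X_q^\dagger\|_F^2\le\|X_q^\dagger\|_{\Sigma_q}^2/\lambda_p^{(q)}\lesssim\Upsilon_q/\lambda_p^{(q)}.$$
Summing (9) over the columns of $X_q^\dagger$ proves (iii).

**Lower bound on excess risk.** Part (iv) follows from Lemma 1 and Lemma 3(c) on $G_0$.

**Transfer bias.** The symmetric matrix $\Sigma_q^{-1/2}\Sigma_0\Sigma_q^{-1/2}$ is similar to $\Sigma_0\Sigma_q^{-1}$, so its eigenvalues are at most $C_\Sigma$. That is, $\Sigma_0\preceq C_\Sigma\Sigma_q$. By Lemma 1,
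$$\mathcal B_{\rm TM}\le2\|(I-H_0)H_q\delta\|_{\Sigma_0}^2+2\|(I-H_0)w\|_{\Sigma_0}^2. \tag{10}$$
On $G_0\cap G_q$, apply Lemma 3(a) and (b) for the target, and then Lemma 3(a) for the source:
$$\mathcal B_{\rm TM}\lesssim\frac{T_0}{n_0}\|\delta\|^2+C_\Sigma\|w\|_{\Sigma_q}^2\lesssim\frac{T_0}{n_0}\|\delta\|^2+C_\Sigma\frac{T_q}{n_q}\|\beta_0\|^2. \tag{11}$$
By (8), this implies the bound in (ii). If $t\le n_q/K$, the failure probability is at most $2e^{-t}+2e^{-n_0/K}$. This is at most $4e^{-t}$ when also $t\le n_0/K$.

If $t>n_q/K$, bound the first term of (10) by (9). For the second term, (8) gives, for every pair of designs,
$$\|(I-H_0)w\|_{\Sigma_0}^2\le C_\Sigma\|\Sigma_q\|\|\beta_0\|^2\le K\psi_q(t)C_\Sigma\|\Sigma_q\|\|\beta_0\|^2 .$$
This proves (ii). ∎

### B.3 Proof of Proposition 1

**The model.** Put $m=\lceil b_0n_0\rceil$ and $t=(m+2n_0+5)\log2$, so that $\log4\le t\le(b_0+8)n_0$. Let $n_q=N$ be large, $p=N^2$ and $\varepsilon=1/N$.

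Take $Z_q$ standard Gaussian. Let the entries of $Z_0$ equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Their moment generating function is $\cosh^2(s/\sqrt2)\le e^{s^2/2}$, so $\nu=1$ works for both tasks.

Define
$$u=\frac{\varepsilon e_1+e_2}{\sqrt{1+\varepsilon^2}},\qquad v=\frac{e_1-\varepsilon e_2}{\sqrt{1+\varepsilon^2}},\qquad \beta_0=\beta_q=v.$$
In the orthonormal basis $(u,v,e_3,\dots,e_p)$, set
$$\Sigma_0^{1/2}=\operatorname{diag}(1,\varepsilon,I_m,\varepsilon^3I_{p-m-2}),\qquad \Sigma_q^{1/2}=\operatorname{diag}(1,\varepsilon,I_m,\varepsilon I_{p-m-2}).$$
Then $\|\Sigma_0\Sigma_q^{-1}\|=1$ and $k_0^*=0$. Since $r_{m+1}(\Sigma_q)=p-m-1$, we have $k_q^*\le m+1\le N/c_q$ for large $N$. Both assumptions therefore hold. Also $r_0(\Sigma_q)\le m+2$, so $\psi_q(t)\to0$.

**The event.** The source design is invariant in law under rotations of the $(p-m-1)$-dimensional eigenspace of $\Sigma_q$ that contains $v$. As $\operatorname{tr}H_q\le N$, this gives $\mathbb E\|H_qv\|^2\le N/(p-m-1)\to0$. By Markov's inequality, for large $N$ we have $\|w-v\|\le1/4$ with probability at least $1/2$.

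Independently, with probability $2^{-(m+2n_0+1)}$, the first row of $Z_0$ begins with $\sqrt2$ followed by $m+1$ zeros, and every other row begins with two zeros. Both events occur together with probability at least $2^{-(m+2n_0+2)}=8e^{-t}$.

**The bias.** On these events, since $e_1=(\varepsilon u+v)/\sqrt{1+\varepsilon^2}$, the first row of $X_0$ is
$$x=\alpha\varepsilon(u+v)+r,\qquad \alpha=\sqrt{2/(1+\varepsilon^2)}\ge1,\qquad r\perp u,v,\qquad\|r\|\le\sqrt2\,\varepsilon^2 .$$
The other rows are orthogonal to $u$ and $v$. Hence $v-u\in\ker X_0$.

Let $h=(I-H_0)w$, so that $\|h\|\le1$ and $h\perp x$. Then
$$\langle h,v-u\rangle=\langle w,v-u\rangle\ge1-\frac{\sqrt2}4,\qquad|\langle h,v+u\rangle|\le\frac{\|r\|}{\alpha\varepsilon}\le\sqrt2\,\varepsilon .$$
Subtracting gives $2|\langle h,u\rangle|\ge1/2$ for $N\ge10$. Since $\Sigma_0u=u$,
$$\mathcal B_{\rm TM}=\|h\|_{\Sigma_0}^2\ge\langle h,u\rangle^2\ge\tfrac1{16}. \qquad ∎$$

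### B.4 Proof of Corollary 1

The bias bound is (11), which holds on $G_0\cap G_q$. For the variance inflation, condition on $X_q$ and apply Lemma 2 to the target once more, now with $W=X_q^\dagger$. This adds at most $2e^{-n_0/K}$ to the failure probability. Lemma 3(b) for the target, the relation $\Sigma_0\preceq C_\Sigma\Sigma_q$, and Lemma 3(c) for the source give
$$\mathcal V_\uparrow\le49\sigma_q^2\|X_q^\dagger\|_{\Sigma_0}^2\le49\sigma_q^2C_\Sigma\|X_q^\dagger\|_{\Sigma_q}^2\lesssim\sigma_q^2C_\Sigma\Upsilon_q . \qquad ∎$$
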